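\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Rational herders and phase transition\\ in a voting model with a long finite window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential voting between two candidates, one of whom is correct. With probability $1-p\in(0,1)$ a voter is independent, and is then correct with probability $q\in(1/2,1)$. The other voters are herders, who see the previous $r$ votes. We let the herders be rational (Bayesian). Each may also have a private signal of any fixed law that never reveals the answer with certainty. As $r\to\infty$, we determine their error probability at all times beyond an explicit exponential scale. It is $e^{-rE+o(r)}$, where $E$ is explicit, does not depend on the private signals, and equals the exponent of digital herders, who follow the majority. The exponent is singular at $p_c=1-1/(2q)$. For $p\le p_c$, no voting rule has a larger exponent. For $p>p_c$, almost every late error of a rational herder consists in following a wrong majority, and we construct a rule with a strictly larger exponent. Thus $p_c$ is exactly the point at which rational herding becomes exponentially inefficient.
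\end{abstract}

\section{Introduction}

People who choose one after another can learn from the choices made before their own. Imitation may then be the best course for each individual and still lead the group to a wrong answer \cite{Ban,BHW}. A basic problem is to measure how much information such cascades destroy.

Hisakado and Mori \cite{HM} studied this problem in a voting model with independent voters and \emph{digital herders}, who follow the majority of the previous $r$ votes. For $r=\infty$, they showed that a wrong majority can last forever when the fraction $p$ of herders exceeds $p_c=1-1/(2q)$, where $q$ is the accuracy of the independents. Their mean field calculation suggested a transition for finite $r\ge3$ as well. They later observed that for finite $r$ the majority keeps changing sides \cite{HM2}. Pinsky \cite{Pin} found the stationary law of this Markov chain, in the language of excited random walks.

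In these works the majority rule is an assumption. It is motivated by rational choice, but a rational herder has reasons to reject it. A vote against the herd probably comes from an independent, and says more than a vote with the herd. The order of the votes can therefore matter, and so can the time and the herder's own knowledge. This leaves three questions. Do rational herders become digital? How accurate are they? Does $p_c$ mean anything for them?

The theory of Bayesian learning treats neighboring models. When everyone is rational and sees the whole history, the error tends to zero if and only if the private likelihood ratios are unbounded \cite{SS}. The same dichotomy holds for a window of fixed length \cite{ADLO}. The case $r=1$ is analyzed in \cite{CK}, and designed rules for a fixed window in \cite{DOT}. Agents who ignore their predecessors appear, with the whole history visible, in \cite{BW,Boh,PRSS}. Antic and Pei \cite{AP} study the information conveyed by uninformed agents who see a limited number of predecessors. Dasaratha and He \cite{DH} obtain a majority equilibrium in a model of sampled news. To our knowledge, the accuracy of Bayesian agents who see a long ordered window in the presence of independents has not been determined. The difficulty is that old votes are forgotten, so the public belief is not a martingale. It is a time-dependent function on $2^r$ words, given by a discontinuous recursion.

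Here we answer the three questions for large $r$ and late times, without solving that recursion. Rational herders have the same error exponent as digital herders. This holds for every private signal that is never fully revealing, so the distinction between bounded and unbounded signals does not affect the exponent. Above $p_c$, rational herders depart from the majority much less often than they err. Their exponent is the best possible one if and only if $p\le p_c$.

Section 2 defines the model and states the theorems. Section 3 treats digital herders exactly. Section 4 bounds the error of rational herders from above, and settles the case $p\le p_c$. Section 5 shows that, for $p>p_c$, the process is almost always in a cascade. Section 6 deduces the lower bound and the digital behavior. Section 7 constructs a better rule, and section 8 concludes. Two lemmas are proved in the appendices.

\section{Model}

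The candidates are $+$ and $-$, identified with $\pm1$. The correct candidate $\theta$ is uniformly distributed. We write $P$ and $Q$ for probability given $\theta=+$ and $\theta=-$, and $\Ex_\pm$ for the corresponding expectations. Fix $0<p<1$ and $1/2<q<1$.

At time $t$, a herder would make a choice $U_t$. The vote $X_t$ equals $U_t$ with probability $p$. Otherwise it is cast by an independent, and equals $\theta$ with probability $q$. These draws are independent, and the types of the voters are not observed. The herder knows $t$ and sees the window
\[
W_t=(X_{t-r},\dots,X_{t-1}),
\]
or all earlier votes if $t\le r$. The herder also receives a private signal of law $F_\theta$, independently of everything else given $\theta$. We assume only that $F_+$ and $F_-$ are mutually absolutely continuous and do not depend on $r$ or $t$. The case $F_+=F_-$ gives herders without knowledge, as in \cite{HM}.

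A \emph{rule} specifies $U_t$ as a possibly randomized function of $t$, $W_t$ and the signal. The herders are \emph{rational} if each chooses a candidate of maximal posterior probability. Ties may be broken by any rule. The error probability is
\[
\varepsilon_t=\Pr(U_t\ne\theta).
\]
Let $S(w)$ be the sum of the entries of $w$, and let $\chi(w)=\sgn S(w)$. Digital herders choose $\chi(W_t)$.

A vote agrees with the herder's choice with probability
\[
a=p+(1-p)q\qquad\text{or}\qquad d=p+(1-p)(1-q),
\]
according as that choice is right or wrong. We have $1-a<d<a$, and $d>1/2$ if and only if $p>p_c=1-1/(2q)$. Let $D(z\|y)=z\log\frac zy+(1-z)\log\frac{1-z}{1-y}$. Put $I=D(\frac12\|a)$. Put $J=D(\frac12\|d)$ if $p>p_c$, and $J=0$ otherwise. Finally, put
\begin{equation}
E=I-J=
\begin{cases}
\dfrac12\log\dfrac1{4a(1-a)},&p\le p_c,\\[3mm]
\dfrac12\log\dfrac{d(1-d)}{a(1-a)},&p>p_c.
\end{cases}
\label{E}
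\end{equation}

In the theorems, $p,q,F_\pm$ and $\delta>0$ are fixed, and $r\to\infty$. The estimates are uniform in the stated range of $t$ and in the way ties are broken.

\begin{theorem}\label{T1}
For rational herders and $t\ge e^{r(J+\delta)}$,
\[
\varepsilon_t=e^{-rE+o(r)}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Let the herders be rational, $p>p_c$ and $t\ge e^{r(J+\delta)}$.
\begin{enumerate}
\item[(i)] We have $\Pr(U_t\ne\chi(W_t))=o(\varepsilon_t)$. If $\log(dF_+/dF_-)$ is bounded, this probability is at most $e^{-rI+o(r)}$.
\item[(ii)] Let $\tau$ be the least $j\ge1$ with $\chi(W_{t+j})\ne\chi(W_t)$. Given $\chi(W_t)=-\theta$, we have $r^{-1}\log\tau\to J$ in probability. Given $\chi(W_t)=\theta$, the limit is $I$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
(i) If $p\le p_c$, every rule has $\varepsilon_t\ge e^{-rE-o(r)}$ for all $t>r$.

(ii) If $p>p_c$, there are a constant $E'>E$ and, for each $r$, a deterministic rule with $\varepsilon_t\le e^{-rE'+o(r)}$ for all $t\ge e^{rJ}$. The rule is periodic in $t$ and uses no private signal.
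\end{theorem}

We fix some notation. We write $x\preceq y$ for $x\le e^{o(r)}y$, uniformly in time, words and tie-breaking. Throughout, $r$ is large. Put
\[
\eta=e^{-rI},\qquad \gamma=e^{-rJ},\qquad \kappa=\tfrac12\log\tfrac{a(1-d)}{d(1-a)}>0,
\]
\[
b=(1-p)(2q-1)>0,\qquad m=p+b=2a-1.
\]
Let $B_z$ be the law of independent letters that are $+$ with probability $z$. The words have length $r$ unless stated otherwise, and $B_z(\varphi)$ is the mean of $\varphi$. We use the Chernoff and Azuma--Hoeffding inequalities freely.

Let $\mathcal F_t$ be generated by the votes before time $t$, and let $P_t,Q_t$ be the laws of $W_t$. Let $e_t^\pm(w)$ be the probability of a wrong choice, given $W_t=w$ and $\theta=\pm$. For every rule,
\begin{equation}
\begin{aligned}
P(X_t=+\mid\mathcal F_t)&=a-p\,e_t^+(W_t)\in[1-d,\,a],\\
Q(X_t=+\mid\mathcal F_t)&=1-a+p\,e_t^-(W_t)\in[1-a,\,d].
\end{aligned}
\label{step}
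\end{equation}
At each word, the least possible value of $P_te_t^++Q_te_t^-$ is $\int\min(P_t\,dF_+,Q_t\,dF_-)$, and rational herders attain it. With $\omega=\int\min(dF_+,dF_-)>0$, they therefore satisfy
\begin{equation}
\omega\min(P_t,Q_t)\le P_te_t^++Q_te_t^-\le\min(P_t,Q_t).
\label{rat}
\end{equation}
The left inequality holds for every rule. Our assumptions are symmetric in the candidates, so each estimate has a mirror image, which we use without repeating its proof.

\section{Exact solution for digital herders}

We first explain where (\ref{E}) comes from. The stationary law used here is a case of \cite[Proposition 1]{Pin}. We derive it by viewing the votes as sequential updates of $r+1$ spins, as was done for another response function in \cite{HM2}.

\begin{proposition}\label{P1}
Let $r$ be odd, and let $\pi_\theta$ be the stationary law of the window for digital herders. Put $E_0=\frac12\log\frac{d(1-d)}{a(1-a)}>0$. Then
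\[
\log\frac{\pi_+(w)}{\pi_-(w)}=\kappa S(w)+E_0\chi(w),\qquad
\frac{\pi_+(S<0)}{\pi_+(S>0)}=e^{-(r+1)E_0}\frac{B_d(S>0)}{B_a(S>0)}.
\]
\end{proposition}

\begin{proof}
Give a word of length $r+1$ the weight $(a/(1-a))^{S/2}$ if $S\ge0$, and $(d/(1-d))^{-S/2}$ if $S\le0$. Given $r$ of the letters, the remaining one is $+$ with probability $a$ if their sum is positive, and $1-d$ if it is negative. This is the transition rule for $\theta=+$. The first $r$ letters have the same law as the last $r$, so this law is $\pi_+$.

Summing over one letter, we find that $\pi_+(w)$ is proportional to
\[
[a(1-a)]^{-(r+1)/2}B_a(w)\ \text{ if }S>0,\qquad
[d(1-d)]^{-(r+1)/2}B_{1-d}(w)\ \text{ if }S<0.
\]
Both formulas follow, since $\pi_-(w)=\pi_+(-w)$.
\end{proof}

The second formula shows that the stationary error of digital herders is $e^{-rE+o(r)}$. The first shows that, in this stationary state, the majority is the best choice for a herder without private knowledge. Digital herding is thus an equilibrium. This does not tell us what happens to rational herders who start at $t=1$, or who have private signals. We now turn to them.

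\section{General bounds for the error}

\begin{lemma}\label{L1}
Consider any rule, $t>r$, and an event $A\in\mathcal F_{t-r}$ of positive probability. All but a fraction $o(1)$ of the words $w$ satisfy $Q(W_t=w\mid A)\succeq2^{-r}\eta$. The same holds for $P$, and for $B_a(w)$.
\end{lemma}

\begin{proof}
By (\ref{step}), each letter of the window is $+$ with some probability $z\in[1-a,a]$, given $A$ and the preceding letters. For uniformly random $w$, the quantity $\log[2^rQ(W_t=w\mid A)]$ is therefore a sum of $r$ bounded terms with conditional means $\frac12\log4z(1-z)\ge-I$. It exceeds $-rI-r^{2/3}$ with probability $1-o(1)$. The other cases are identical.
\end{proof}

It follows that $\sum_w\min(P_t,Q_t)\succeq\eta$. By (\ref{rat}), every rule has $\varepsilon_t\succeq\eta$. This proves Theorem \ref{T3}(i).

For the upper bound we use a smoothed majority, whose drift can be controlled under any rational behavior. Let $R$ be the transition operator of an auxiliary chain on windows. This chain drops the oldest letter of $w$ and appends a letter of mean $m\chi(w)$. The following lemma is proved in Appendix A.

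\begin{lemma}\label{L2}
There is an odd, increasing function $f:\{\pm1\}^r\to[-1,1]$ such that
\begin{gather}
\|Rf-f\|_\infty\preceq\eta,\label{f1}\\
B_z(1-f)\preceq e^{-rD(1/2\|z)}\quad\text{for }\tfrac12<z\le a,\label{f2}\\
B_d(f\le-\tfrac12)\succeq\gamma.\label{f3}
\end{gather}
\end{lemma}

From here to the end of section 6, the herders are rational. Write $f_t=f(W_t)$, and define
\begin{gather*}
V_t=\Ex_+(1-f_t)+\Ex_-(1+f_t),\qquad N_t=\sum_\theta\Ex_\theta(1-f_t^2),\\
\Phi_t=V_t+\frac b4N_t,\qquad \Lambda_{t,j}=\sum_\theta\Ex_\theta(f_{t+j}-f_t)^2,\qquad\Lambda_t=\Lambda_{t,r}.
\end{gather*}

\begin{lemma}\label{L3}
Let $\eta'=3\|Rf-f\|_\infty\preceq\eta$. For $t>r$ and $j\ge1$,
\begin{equation}
\Phi_{t+j}+\frac b4\Lambda_{t,j}\le\Phi_t+j\eta'.
\label{lyap}
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=Rf-f$. If $v$ is $w$ without its oldest letter, put $\partial f(w)=[f(v+)-f(v-)]/2\ge0$. By (\ref{step}), the conditional means of $f_{s+1}-f_s$ under $P$ and $Q$ are, respectively,
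\[
\rho+[m(1-\chi)-2pe_s^+]\,\partial f,\qquad \rho-[m(1+\chi)-2pe_s^-]\,\partial f,
\]
evaluated at $W_s$. Put
\[
M_s=\tfrac12[P_s(1-\chi)+Q_s(1+\chi)],\qquad\Gamma_s=\sum_wM_s\,\partial f.
\]
By (\ref{rat}), $P_se_s^++Q_se_s^-\le M_s$ at every word. Since $m-p=b$,
\[
V_{s+1}-V_s\le2\|\rho\|_\infty-2b\Gamma_s.
\]
For the same reason, the expected absolute values of the two conditional means add up to at most $2\|\rho\|_\infty+4\Gamma_s$. The identity
$(f_{t+j}-f_t)^2=f_{t+j}^2-f_t^2-2f_t(f_{t+j}-f_t)$ now gives
\[
N_{t+j}+\Lambda_{t,j}\le N_t+\sum_{s=t}^{t+j-1}(4\|\rho\|_\infty+8\Gamma_s).
\]
Multiply this by $b/4$ and add the bounds for $V$. The terms $\Gamma_s$ cancel.
\end{proof}

\begin{proposition}\label{P2}
There is $T_1=e^{rJ+o(r)}>r$ such that $\sum_w\min(P_t,Q_t)\preceq e^{-rE}$ for all $t\ge T_1$.
\end{proposition}

\begin{proof}
Under $Q$ and given $\mathcal F_s$, the window $W_{s+r}$ is stochastically dominated by $B_d$. By (\ref{f3}), $f_{s+r}\le-1/2$ has conditional probability $\succeq\gamma$. Hence
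\[
\varepsilon_s\le P(f_s\le0)+Q(f_s\ge0)\preceq\Lambda_s/\gamma.
\]
If we replace the choices $U_{t-r},\dots,U_{t-1}$ by $\theta$, the window has law $B_a$ under $P$ and $B_{1-a}$ under $Q$. Therefore
\[
\Phi_t\le2V_t\le4B_a(1-f)+8\sum_{s=t-r}^{t-1}\varepsilon_s .
\]
For $t-r\le s<t$, inequality (\ref{lyap}) gives $\frac b4\Lambda_s\le\Phi_{t-r}-\Phi_{t+r}+2r\eta'$. It also gives $\Phi_{t+r}\le\Phi_t+r\eta'$. Combining these bounds with (\ref{f2}), we obtain
\[
\Phi_{t+r}\le\frac{\Theta}{\gamma}(\Phi_{t-r}-\Phi_{t+r})+\Theta'\frac\eta\gamma\qquad(t>2r),
\]
with $\Theta,\Theta'=e^{o(r)}$. Thus the excess of $\Phi$ over $\Theta'\eta/\gamma$ shrinks by a factor $(1+\gamma/\Theta)^{-1}$ in every $2r$ steps. After $e^{o(r)}/\gamma$ steps, we have $\Phi_t\preceq\eta/\gamma=e^{-rE}$. Finally, $\sum_w\min(P_t,Q_t)\le V_t/2\le\Phi_t$.
\end{proof}

With (\ref{rat}), this gives the upper bound in Theorem \ref{T1}. For $p\le p_c$, the proof of that theorem is complete.

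\section{Cascades above the critical point}

From now on $p>p_c$. We must exclude the possibility that rational herders find a fast way out of a wrong cascade, for instance through the order of the votes. We do so by showing that they spend very little time outside cascades.

Define the \emph{class} $K_t(w)$ to be $+$ if $P_t(w)>rQ_t(w)$, to be $-$ if $Q_t(w)>rP_t(w)$, and to be $0$ otherwise. In events for the voting process, $K_t$ means $K_t(W_t)$. Let
\[
\zeta=\max_\theta F_\theta\bigl(dF_+/dF_-\notin[1/r,r]\bigr).
\]
Then $\zeta\to0$. In class $\pm$, the choice is $\pm$ with probability at least $1-\zeta$ under both $P$ and $Q$. By (\ref{step}), we have the following comparison and its mirror image.
\begin{quote}
(C) Consider a string of at most $r$ votes, each cast while the class is $+$. Its conditional probability given the past is within a factor $e^{o(r)}$ of its $B_a$-probability under $P$, and of its $B_d$-probability under $Q$.
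\end{quote}

A \emph{cascade} at time $t$ is one of the events $G_t^\pm=\{K_{t-r}=\dots=K_t=\pm\}$. Let $H_t$ be the event that there is no cascade. Define
\begin{align*}
g_t&=Q(G_t^+)+P(G_t^-),&
h_t&=P(H_t)+Q(H_t),\\
i_t&=Q(G_t^+\setminus G_{t-1}^+)+P(G_t^-\setminus G_{t-1}^-),&
\sigma_t&=(P+Q)(H_t\setminus H_{t-1}),\\
x_t&=Q(G_{t-1}^+\setminus G_t^+)+P(G_{t-1}^-\setminus G_t^-),&
\alpha_t&=B_a(K_t\ne+)+B_{1-a}(K_t\ne-).
\end{align*}
Thus $g_t$ is the mass of wrong cascades, $i_t$ and $x_t$ are the flows into and out of them, and $g_t-g_{t-1}=i_t-x_t$. Put $T_2=T_1+3r$ and $T_3=T_2+e^{rJ}$.

\begin{proposition}\label{P3}
For all $t\ge T_3$, we have $h_t\preceq\eta$.
\end{proposition}

The proof occupies the rest of this section. We begin with some estimates for $t\ge T_2$. By Proposition \ref{P2}, for $s\ge T_1$,
\begin{equation}
P(K_s\ne+)+Q(K_s\ne-)\le2r\sum_w\min(P_s,Q_s)\preceq e^{-rE}.
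\label{cls}
\end{equation}
Start from a window of class $+$ at time $t-r$, and append letters of law $B_a$. The class changes by time $t$ with probability at least $B_a(K_t\ne+)$. Applying (C) up to the first change, and using (\ref{cls}), we get
\begin{equation}
\alpha_t\preceq h_t\preceq e^{-rE}.
\label{alpha}
\end{equation}

Next, $B_d(w)=e^{rE-\kappa S(w)}B_a(w)$. With $\lambda_d=\frac12\log\frac d{1-d}$, we also have $B_d(S\le ur)\le\gamma e^{\lambda_dur}$. Splitting the words according to whether $S\le ur$, we obtain from (C), for each $u\ge0$,
\begin{equation}
x_t\preceq[Q(K_{t-r}=+)+P(K_{t-r}=-)]\,\bigl[\gamma e^{\lambda_dur}+e^{r(E-\kappa u)}\alpha_t\bigr].
\label{exit}
\end{equation}

By (C), (\ref{f2}) and (\ref{cls}), we have $\Ex_+[1-f_t;G_t^+]\preceq\eta$ and $\Ex_+[1+f_t;G_t^-]\preceq e^{-rE}\gamma=\eta$. With their mirror images, these give
\begin{equation}
|\Phi_t-2g_t|\preceq h_t+\eta.
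\label{Phi}
\end{equation}

Fix a small $\xi>0$; the terms $o(r)$ may depend on it. Call a window \emph{regular} if, for every $j\le r$, its $j$ oldest letters contain at most $dj+\xi r$ pluses. The next lemma is proved in Appendix B. It says that if regular windows under $Q$ could also have come from a correct cascade for $+$, they lead into a wrong cascade at small cost.

\begin{lemma}\label{L4}
There is $c_0=c_0(p,q)$ such that the following holds for each sufficiently small $\xi$, with a suitable integer $k=k(r,\xi)\le r$. For $t\ge T_2$ and $A\in\mathcal F_t$,
\[
\sum_{w\text{ regular}}\min\{B_a(w),Q(A,W_t=w)\}\preceq e^{c_0\xi r}Q(A\cap G^+_{t+k+r})+e^{-\kappa\xi r}\sum_{s=t}^{t+r}\alpha_s .
\]
\end{lemma}

The process is not stationary, so we use local time averages. Fix $t_0\ge T_3$ and put $L=e^{(c_0+1)\xi r}$, with $\xi$ so small that $r^2L\le e^{rJ}$. Let $\av z$ be the average of $z_t$ over $t\ge T_2$, with weights proportional to $e^{-|t-t_0|/L}$. The weights near $T_2$ are $O(e^{-r^2})$. For a sequence bounded by a constant and $|j|\le2r$, it follows that
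\begin{equation}
|\av{z_{\cdot+j}}-\av z|\le\frac{3r}L\av{|z|}+\eta.
\label{shift}
\end{equation}
Also $h_{t_0}\le3L\av h$. Put $\tilde P_t(w)=P(H_t,W_t=w)$, $\tilde Q_t(w)=Q(H_t,W_t=w)$, and
\[
n_t=\sum_w\min(B_a,\tilde Q_t)+\sum_w\min(B_{1-a},\tilde P_t).
\]

\medskip\noindent{\bf (1) Imitation outside cascades}

\noindent We claim that
\begin{equation}
\av h\preceq\av n+\av x+\eta.
\label{s1}
\end{equation}
The argument adapts the improvement principle \cite{BF,ADLO}, which compares a rational agent with an imitator. Here we apply it only on the event $H_t$.

First we bound the flow into $H_t$. By (C), $P(G_{t-1}^+\setminus G_t^+,W_t=w)\preceq B_a(w)$. This probability vanishes if $K_t(w)=+$. Otherwise it is at most
\[
P_t(w)\le rQ_t(w)\preceq\tilde Q_t(w)+B_{1-a}(w).
\]
Since $\sum_w\min(B_a,B_{1-a})\le\sum_w\sqrt{B_aB_{1-a}}=\eta$, we obtain
\begin{equation}
\sigma_t\preceq n_t+x_t+\eta.
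\label{sig}
\end{equation}

Let $\bar e_t^\pm=e_t^\pm\mathbf 1\{K_t\ne\pm\}$ and $y_t=\sum_w(\tilde P_t\bar e_t^++\tilde Q_t\bar e_t^-)$. On $H_t$, either a cascade ended during $(t-r,t]$, or $H_s$ holds for every $s\in[t-r,t]$. In the latter case, at least one of these times has $K_s\ne+$. Now $P(H_s,K_s=-)\le y_s/(1-\zeta)$. Also $K_s=0$ implies $H_s$, so (\ref{rat}) gives $P(K_s=0)\le ry_s/\omega$. Hence
\begin{equation}
h_t\preceq\sum_{s=t-r}^t(y_s+\sigma_s).
\label{hy}
\end{equation}

We next bound $y_t$ from above. A word of class $0$ contributes at most $\min(\tilde P_t,\tilde Q_t)$, by (\ref{rat}). A word of class $+$ contributes at most $\tilde Q_t$, and there $\tilde Q_t\le P_t\le\tilde P_t+e^{o(r)}B_a$. Class $-$ is symmetric. Consequently, for every function $\psi$ with values in $[0,1]$,
\[
y_t\le\sum_w[\tilde P_t\psi+\tilde Q_t(1-\psi)]+e^{o(r)}n_t .
\]
Let $\mu=p+b/2$, so that $p<\mu<m$. Take $\psi=\frac12(1-S/(\mu r))$, truncated to $[0,1]$. Under $P$, the conditional mean of $X_s$ is at least $m-2p\zeta-2p\bar e_s^+(W_s)$. Thus, given $\mathcal F_{t-r}$, and except with probability $e^{-cr}$ for a constant $c>0$,
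\[
S(W_t)\ge\mu r-2p\sum_{s=t-r}^{t-1}\bar e_s^+(W_s),\qquad\text{and so}\qquad
\psi(W_t)\le\frac p{\mu r}\sum_{s=t-r}^{t-1}\bar e_s^+(W_s).
\]
The mirror image bounds $1-\psi$ under $Q$. Separating again the paths on which a cascade ended during $(t-r,t]$, we get
\[
y_t\le\frac p{\mu r}\sum_{s=t-r}^{t-1}y_s+\sum_{s=t-r+1}^t\sigma_s+e^{-cr}h_{t-r}+e^{o(r)}n_t .
\]
We average and use (\ref{shift}). Since $p/\mu<1$, the first term can be absorbed on the left. This gives $\av y\preceq\av\sigma+\av n+e^{-cr}\av h+\eta$. Together with (\ref{sig}) and (\ref{hy}), it proves (\ref{s1}).

\medskip\noindent{\bf (2) Return to a wrong cascade}

\noindent We claim that
\begin{equation}
\av n\preceq e^{c_0\xi r}(\av i+\eta)+\av\Lambda+\av x+(e^{-\kappa\xi r}+e^{-2\xi^2r})\av h.
\label{s2}
\end{equation}
By symmetry it is enough to treat the first sum in $n_t$. For regular words, use Lemma \ref{L4} with $A=H_t$, inequality (\ref{alpha}), and
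\[
Q(H_t\cap G^+_{t+k+r})\le\sum_{s=t+1}^{t+2r}i_s.
\]
Words with $f\le0$ contribute at most $B_a(f\le0)\preceq\eta$. It remains to bound $Q(H_t,\,f_t>0,\,W_t\text{ not regular})$. We split according to the state at time $t-r$.
\begin{itemize}
\item The part in $H_{t-r}$ is at most $re^{-2\xi^2r}h_{t-r}$, because the later votes are dominated by $B_d$.
\item The part in $G^+_{t-r}$ is at most $\sum_{s=t-r+1}^tx_s$.
\item The part in $G^-_{t-r}$ is at most $Q(G^-_{t-r},f_{t-r}>-\frac12)+4\Lambda_{t-r}$. By (C) and (\ref{f2}), this is $\preceq\eta+\Lambda_{t-r}$.
\end{itemize}
Averaging gives (\ref{s2}).

\medskip\noindent{\bf (3) Balance of the flows}

\noindent Apply (\ref{shift}) to $\Phi-2g$ and use (\ref{Phi}). For $j\le r$,
\[
|\av{\Phi_{\cdot+j}-\Phi}-2\av{g_{\cdot+j}-g}|\preceq\av h/L+\eta.
\]
Now average (\ref{lyap}). For $j=1$, use $g_{t+1}-g_t=i_{t+1}-x_{t+1}$. For $j=r$, use $g_t-g_{t+r}\le\sum_{s=t+1}^{t+r}x_s$. The two cases give
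\begin{equation}
\av i+\av\Lambda\preceq\av x+\av h/L+\eta.
\label{s3}
\end{equation}

Substitute (\ref{s2}) and (\ref{s3}) into (\ref{s1}). Every coefficient of $\av h$ on the right is exponentially small, so
\[
\av h\preceq e^{c_0\xi r}(\av x+\eta).
\]
Take $u=(c_0+1)\xi/\kappa$ in (\ref{exit}). By (\ref{cls}) and (\ref{alpha}),
\[
x_t\preceq\eta e^{\lambda_dur}+h_t/L.
\]
Absorbing $\av h$ once more, we find $h_{t_0}\le3L\av h\preceq e^{c_1\xi r}\eta$, where $c_1$ depends only on $p$ and $q$. Since $\xi$ is arbitrarily small, Proposition \ref{P3} is proved. \qed

\section{Rational herders become digital}

\begin{proof}[Proof of Theorem \ref{T1} for $p>p_c$]
Only the lower bound remains. Consider times after $T_3+2r$. We now know that $\alpha_s\preceq h_s\preceq\eta$, and $|g_s-g_{s-1}|\le h_{s-1}+h_s\preceq\eta$. The first factor in (\ref{exit}) is at most $g_{t-r}+h_{t-r}$. Taking $u=0$ there gives
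\begin{equation}
\sum_{s=t+1}^{t+3r}x_s\preceq\gamma(g_t+\eta).
\label{out}
\end{equation}

For the inflow, apply Lemma \ref{L4} at time $t+r$ with $A=G_t^-$. By (\ref{cls}), $Q(A)\to1$. Since $d>1/2$, all but a fraction $o(1)$ of the words are regular. By Lemma \ref{L1}, the left side in Lemma \ref{L4} is $\succeq\eta$. Its last term is $\preceq e^{-\kappa\xi r}\eta$, which is negligible. As $\xi$ is arbitrary,
\begin{equation}
\sum_{s=t+1}^{t+3r}i_s\succeq\eta.
\label{in}
\end{equation}

Since $\gamma$ is exponentially small, (\ref{out}) and (\ref{in}) imply
\[
g_{t+3r}\ge(1-\Theta\gamma)g_t+\eta/\Theta
\]
for some $\Theta=e^{o(r)}\ge1$. After $\lceil1/\gamma\rceil$ iterations, and at all later times, we have $g_t\succeq\eta/\gamma=e^{-rE}$. This covers all $t\ge e^{r(J+\delta)}$. Finally, $\varepsilon_t\ge(1-\zeta)g_t/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By (C), (\ref{cls}) and Proposition \ref{P3},
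\begin{equation}
\Pr\bigl(H_t\text{ or }K_t\ne\chi(W_t)\bigr)\preceq h_t+B_a(S\le0)+e^{-rE}B_d(S\le0)\preceq\eta.
\label{agree}
\end{equation}
At a word of class $+$, (\ref{rat}) gives $P_te_t^+\le Q_t(1-e_t^-)\le\zeta Q_t$. The total mass of the choice $-$ at that word is therefore at most $2\zeta Q_t$. With the mirror image and (\ref{agree}),
\[
\Pr(U_t\ne\chi(W_t))\le\zeta(g_t+h_t)+e^{o(r)}\eta.
\]
This is $o(\varepsilon_t)$, because $g_t\le2\varepsilon_t/(1-\zeta)$ and $\varepsilon_t\succeq\eta/\gamma$. If the private log likelihood ratio is bounded, then $\zeta=0$ for large $r$. This proves (i).

By (\ref{agree}), the majority changes in any given step with probability $\preceq\eta$. It is wrong with probability $e^{-rE+o(r)}$, and right with probability $1-o(1)$. A union bound gives the lower bounds for $\tau$ in (ii). For the upper bounds, work under $Q$. By (\ref{step}), whatever the past, the next $r$ votes have a negative sum with probability at least $B_d(S<0)\succeq\gamma$. They have a positive sum with probability at least $B_{1-a}(S>0)\succeq\eta$. Apply these bounds to successive blocks of $r$ votes.
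\end{proof}

\section{A better rule above the critical point}

We prove Theorem \ref{T3}(ii). When the majority becomes narrow, some herders vote against it at prescribed times. This keeps it narrow while the independents test it.

For $z\in(1/2,d)$, define $\beta\in(0,1)$ by $(1-\beta)d+\beta(1-a)=z$. Choose $z$ so close to $1/2$ that $D(z\|a)>E$ and
\begin{gather}
(1-\beta)D(d\|a)+\beta D(1-a\|a)\ge I,\label{z1}\\
D(z\|a)+\beta D(1-a\|1-d)\ge I.\label{z2}
\end{gather}
This is possible because, as $z\downarrow1/2$, we have $D(z\|a)\uparrow I$ and $\beta$ tends to a limit in $(0,1)$. For (\ref{z1}) we also use the strict convexity of $D(\cdot\|a)$.

A \emph{downward test} occupies $4r$ consecutive times, which we number $1,\dots,4r$. Let $Z$ consist of the times $s\in(r,3r]$ with $\lfloor\beta s\rfloor>\lfloor\beta(s-1)\rfloor$, and of all times in $(3r,4r]$. The \emph{template} is a sequence of independent votes with plus probabilities
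\[
z_s=z\ \ (s\le r),\qquad z_s=1-a\ \ (s\in Z),\qquad z_s=d\ \ \text{(otherwise)}.
\]
A time $s\in(r,4r]$ is a \emph{match} if, in every subinterval of its window, the numbers of pluses on $Z$ and off $Z$ are each within $r^{2/3}$ of their template means. At a match in $Z$, the herder chooses $-$. An \emph{upward test} is the mirror image.

The rule has cycles of length $14r$. Each cycle has a downward test in $(r,5r]$ and an upward test in $(8r,12r]$. Except at the matches just specified, the herder follows the majority, and copies the latest vote at a tie. The first $r$ choices are arbitrary. Call a cycle \emph{good} if the $r$ choices just before it are correct.

\medskip\noindent{\bf (1) Leaving a good cycle}

\noindent Let $\theta=+$. Here all events are intersected with the event that the cycle is good, and matches refer to the downward test. Let $\tau$ be the first time in the cycle with $S\le0$, or $\infty$ if there is none.

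Before $\tau$ and before the first match, all choices are $+$. Hence the probability that the first match occurs at $s<\tau$ is
\[
\preceq\exp\Bigl(-\sum_{j=s-r}^{s-1}D(z_j\|a)\Bigr).
\]
By (\ref{z1}), this is always $\preceq e^{-rD(z\|a)}$, and it is $\preceq\eta$ when $s>2r$.

A match after time $3r$ requires a plus frequency $1-a+o(1)$ on at least $\beta r-1$ times of $Z$, all later than $2r$. Each of these votes is $+$ with conditional probability at least $1-d$. Using (\ref{z2}) when the first match is at most $2r$, we see that a match after $3r$ and before $\tau$ has probability $\preceq\eta$.

Suppose now that $\tau<\infty$. The case in which no match occurs in $[\tau-r,\tau)$ has probability at most $14rB_a(S\le0)\preceq\eta$. There remains the case in which the last match before $\tau$ is at a time $s\le3r$, with $j=\tau-s\le r$. The $r-j$ letters common to $W_s$ and $W_\tau$ have sum $(2z-1)(r-j)+o(r)$. The choices strictly between $s$ and $\tau$ are $+$. With $\lambda=\frac12\log\frac a{1-a}$, the Chernoff bound shows that this case has probability
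\[
\preceq\exp[-rD(z\|a)-\lambda(2z-1)(r-j)-jI]\le\eta.
\]
Indeed, the exponent is linear in $j$, the case $j=r$ is clear, and $D(z\|a)+\lambda(2z-1)=I+D(z\|\frac12)$.

If $\tau=\infty$, the next cycle is good. Thus a cycle is good and the next is not with probability $\preceq\eta$. A cycle is good and contains a wrong choice with probability $\preceq e^{-rD(z\|a)}$. For $\theta=-$, the same argument applies to the upward test.

\medskip\noindent{\bf (2) Reaching a good cycle}

\noindent Let $\theta=-$, and condition on any history before the cycle. Define an auxiliary law as follows. Use the true law until the downward test starts. Then use the template until the first time at which $S\le0$. Then append $\lceil r^{3/4}\rceil$ minuses, followed by letters of law $B_{1-a}$ until the cycle ends.

The following statements hold with auxiliary probability $1-o(1)$.
\begin{itemize}
\item The template stage ends no later than the test does, and all its times after the first $r$ are matches.
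\item Until that stage ends, each interval of the cycle of length $j\le r$ contains at most $aj+r^{2/3}$ minuses.
\item After the forced minuses, $S$ stays negative. This follows from the previous statement and the mirror image of Lemma \ref{L5} in Appendix A.
\item The upward test has no match, since a match needs a plus frequency of at least $1-z-o(1)$, and $1-z>1-a$.
\end{itemize}
On these paths the next cycle is good. Moreover, the true transition probabilities differ from the auxiliary ones only at the forced minuses and in the first $r$ steps of the template, where $d$ replaces $z$. The ratio of the true probability to the auxiliary one is thus at least $e^{-rD(z\|d)-o(r)}$, with auxiliary probability $1-o(1)$. The next cycle is therefore good with conditional probability $\succeq e^{-rD(z\|d)}$. For $\theta=+$, use the true law until the upward test, and argue in the same way.

\medskip
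Let $v_n$ be the probability that cycle $n$ is not good. We have shown that
\[
v_{n+1}\le(1-e^{-rD(z\|d)-o(r)})v_n+e^{o(r)}\eta.
\]
Since $D(z\|d)<J$, we have $v_n\preceq e^{-r(I-D(z\|d))}$ for every cycle containing a time $t\ge e^{rJ}$. Theorem \ref{T3}(ii) follows, with
\[
E'=\min\{D(z\|a),\ I-D(z\|d)\}>E.
\]

\section{Concluding Remarks}

We replaced the majority rule of \cite{HM} by rational choice. For a long window and late times, the error exponent is unchanged, and private signals do not improve it. Above $p_c$, the process alternates between correct majorities, which last $e^{rI+o(r)}$ votes, and wrong majorities, which last $e^{rJ+o(r)}$ votes. The exponent $E$ is the difference of these two rates.

The critical point found in \cite{HM} for $r=\infty$ thus survives when $t\to\infty$ is taken before $r\to\infty$, but its meaning changes. It separates the values of $p$ at which rational herding has the optimal exponent from those at which it does not. By (\ref{E}), $E$ is continuously differentiable in $p$, and its second derivative drops by $4q^2$ at $p_c$. It increases from $-\frac12\log4q(1-q)$ as $p\to0$ to $\frac12\log\frac q{1-q}$ as $p\to1$. A larger fraction of herders therefore improves their eventual exponent, although above $p_c$ it also makes wrong majorities last longer.

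We have not determined the best exponent over all rules when $p>p_c$, nor the error of rational herders before time $e^{rJ}$. We also do not know whether, for fixed odd $r$ and no private signals, the rational rule eventually agrees with the majority at every word.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{The smoothed majority}

\begin{lemma}\label{L5}
Let $S(w)\ge0$, and suppose that for every $j\le r$ the $j$ oldest letters of $w$ contain at most $aj+r^{2/3}$ pluses. Append $l=\lceil r^{3/4}\rceil$ pluses, and then $14r$ letters of law $B_a$. With probability $1-o(1)$, uniformly in $w$, the window sum is positive at every step from $l$ on.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, every interval of $j\le r$ of the random letters contains at least $aj-r^{2/3}$ pluses. At a step $j\in[l,r]$, the number of pluses in the window has then grown by at least $(1-a)l-2r^{2/3}>0$. At later steps, it is at least $ar-r^{2/3}>r/2$.
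\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $n=\lceil\exp(r^{4/5})\rceil$ and $f=R^n\chi$. The auxiliary chain preserves the coordinatewise order and commutes with the change of all signs. Hence $f$ is increasing and odd.

Call $r$ consecutive times with the same nonzero value of $\chi$ a \emph{run}. Each new letter of the auxiliary chain takes either value with probability at most $a$. After $r$ steps from any state, the window therefore satisfies the hypothesis of Lemma \ref{L5}, or of its mirror image, with probability $1-o(1)$. A run is then completed within $3r$ steps of the start with probability at least $(1-a)^l/2$. Consequently, a run is completed before time $n$ except with probability at most $\eta$.

Letters appended during a positive run have law $B_a$. So, at any given time, the probability that a run has just been completed and $\chi$ changes is at most $2B_a(S\le0)\le2\eta$. The values of $\chi$ at times $n$ and $n+1$ thus differ with probability at most $(2n+3)\eta$. This proves (\ref{f1}).

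Start the chain from $B_z$, where $1/2<z\le a$. Until $S\le0$, it can be coupled with a sequence in which all appended letters have law $B_a$. Each window of that sequence dominates $B_z$. Hence
\[
B_z(1-f)\le2(n+1)e^{-rD(1/2\|z)},
\]
which is (\ref{f2}).

By (\ref{f2}) and oddness, $B_z(f\le-1/2)\to1$ for every fixed $z\in[1-a,1/2)$. If $d<1/2$, this gives (\ref{f3}). If $d\ge1/2$, a change of measure gives $B_d(f\le-1/2)\succeq e^{-rD(z\|d)}$ for each such $z$. Let $z\uparrow1/2$.
\end{proof}

\section{Derivation of Lemma \ref{L4}}

Put $D_0=D(d\|a)$. Then $E-D_0=\kappa(2d-1)>0$. A word $y$ of length $j$ with $N$ pluses satisfies
\begin{equation}
B_a(y)=B_d(y)\exp[-jD_0+2\kappa(N-dj)].
\label{lr}
\end{equation}
Let $k=\lceil5\kappa\xi r/D_0\rceil$. Take $\xi$ so small that $k\le r$ and $D_0+2\kappa\xi<E$.

Let $\nu$ be the measure on regular words given by $\nu(w)=\min\{B_a(w),Q(A,W_t=w)\}$, and let $|\nu|$ be its total mass. Define a measure $M$ on strings. Draw $W_t$ from $\nu$, append $k$ letters of law $B_a$, and then append $r$ letters of law $B_d$. Retain only the strings in which, for every $j\le r$, the first $j$ of these last $r$ letters contain at least $dj-\xi r$ pluses. The total mass of $M$ is $(1-o(1))|\nu|$.

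Consider $W_{t+j}$ for $k\le j\le r$. We have $\nu\le B_a$, and the $j$ letters that have left the window contain at most $dj+\xi r$ pluses. By (\ref{lr}), summing over these letters gives a factor of at most $e^{-jD_0+2\kappa\xi r}$. The $j-k$ newest letters have density at most $e^{(j-k)D_0+2\kappa\xi r}$ with respect to $B_a$. Therefore
\[
M(W_{t+j}=w)\le e^{-kD_0+4\kappa\xi r}B_a(w)\le e^{-\kappa\xi r}B_a(w),
\]
and so $M(K_{t+j}\ne+)\le e^{-\kappa\xi r}\alpha_{t+j}$.

For $r<j\le r+k$, the window consists of new letters only. By (\ref{lr}) and (\ref{alpha}),
\[
M(K_{t+j}\ne+)\le|\nu|\,e^{rD_0+2\kappa\xi r}\alpha_{t+j}=o(|\nu|/r).
\]

The strings with class $+$ at all times $t+k,\dots,t+k+r$ thus have $M$-mass at least
\[
\frac{|\nu|}2-e^{-\kappa\xi r}\sum_{s=t}^{t+r}\alpha_s.
\]
Consider one such string, with initial window $w$. We have $Q(A,W_t=w)\ge\nu(w)$. Each of the next $k$ votes has conditional probability at least $1-a$, and (C) applies to the remaining $r$ votes. The $Q$-probability that $A$ occurs together with this string is therefore at least $(1-a)^ke^{-o(r)}$ times its $M$-mass. Summing over the strings proves the lemma, with
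\[
c_0=\frac{5\kappa}{D_0}\log\frac1{1-a}.
\]

\end{document}
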